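# Two-layer networks with the ReLU$^k$ activation function: noise smoothness and the size of Tikhonov minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract**
Li, Lu, Mathé and Pereverzev recover a function from a noisy copy by Tikhonov regularization over two-layer ReLU$^k$ networks with $n$ neurons. We ask which neurons their functional selects when $n$ is unrestricted. For Gaussian noise with Cameron–Martin space $H^s$, the answer is governed by $\alpha=s-k-\frac12$ in every spatial dimension. If $\alpha<0$, the minimizer is almost surely a finite network. Otherwise its active neurons form a set of Hausdorff dimension at most $\alpha$, and for $0<\alpha\le1$ this dimension is attained for a target in the Barron space. We also identify $s=k+\frac32$ as the threshold for convergence in the Barron norm.

**Mathematics Subject Classification** 65J20 · 41A30 · 60G15 · 28A80

## 1 Introduction

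We consider the reconstruction of a function $f$ on the cube $\Omega=(0,1)^d$ from data
$$f^\delta=f+\delta\xi .$$
For an integer $k\ge1$, Li, Lu, Mathé and Pereverzev [10] use a minimizer $f^\delta_{n,\lambda}$ of
$$J_\lambda(g)=\|g-f^\delta\|_{L^2(\Omega)}^2+\lambda\Big(\frac1n\sum_{i=1}^n|a_i|(\|b_i\|_1+|c_i|)^k\Big)^2 \tag{1}$$
among the networks $g(x)=\frac1n\sum_{i=1}^na_i(b_i\cdot x+c_i)_+^k$. The width $n$ is chosen by the user. Since the data are a whole function, there is no sample size which limits the number of useful neurons. This suggests the following question.

*If $\delta$ and $\lambda$ are fixed and $n$ grows, does the minimum of (1) eventually stop decreasing? If not, how large is the set of neurons used in the limit?*

We show that the answer depends on the smoothness of the noise. Let $\xi$ be Gaussian with Cameron–Martin space $H^s(\Omega)$, and put
$$\alpha:=s-k-\tfrac12 .$$
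Call a neuron of the limit *active* if its hyperplane meets $\Omega$.

- If $\alpha<0$, then for every target the limit is almost surely a finite network (Theorem 5). Consequently, for $d\le2k$ it is finite for a prevalent set of data in $L^2(\Omega)$.
- If $\alpha\ge0$, then for every target the active neurons almost surely form a set of Hausdorff dimension at most $\alpha$ (Theorem 8).
- If $\alpha>0$, there is a Barron target for which this dimension is at least $\min\{\alpha,1\}$ at small noise levels (Theorem 12). Hence the threshold $s=k+\frac12$ is sharp, and so is the dimension bound for $\alpha\le1$.

The study [10] ends by asking whether the reconstructions converge in the Barron norm. We show that this fails for all smooth targets other than polynomials of degree at most $k$ if $\alpha<1$. For a class of targets containing $x_1^{k+1}$, and suitable $\lambda$, it holds if and only if $\alpha>1$ (Theorem 14).

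For finitely many data, finite minimizers are provided by representer theorems [14]. The supports of all minimizers are studied in [4, 5], with bounds that grow with the sample size. Relating the size of a sparse fit to its divergence, and then applying Stein's identity [17], is an idea from statistics. We refer to [11] for shape constraints, [18] for the lasso and [15] for continuous dictionaries. Our upper bounds apply this idea at each resolution separately. The usual convergence theory for regularization over measures gives weak$^*$ convergence [2].

The closest precedents for the dimension formula concern monotone regression on a line, which is analogous to the case $k=0$, $d=1$. White noise produces locally finitely many jumps [6]. Fractional Brownian noise with Hurst index $H=s-\frac12$ produces a set of points of increase of dimension $H$. This was shown, in the language of the Burgers equation, by Sinai [16] for $H=\frac12$ and by Molchan [12] in general. We are not aware of a corresponding result for $k\ge1$.

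Section 2 introduces the problem without a width constraint. Upper bounds are proved in Sect. 3, and their sharpness in Sect. 4. Section 5 deals with the Barron norm.

## 2 Tikhonov regularization without a width constraint

### 2.1 Neurons and noise

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2$, and $P_X$ for the orthogonal projection onto a closed subspace $X$. Let
$$\mathbb S^d=\{z=(b,c):\|b\|_1+|c|=1\},\qquad \phi_z(x)=(b\cdot x+c)_+^k .$$
For a signed measure $\mu$ on $\mathbb S^d$ with total variation $\|\mu\|_{\mathcal M}$, put $\Phi\mu=\int\phi_z\,d\mu(z)$. By [10, Lemma 2], the norm of the Barron space $B:=B_1^k$ is
$$\|g\|_B=\inf\{\|\mu\|_{\mathcal M}:\Phi\mu=g\text{ on }\Omega\}.$$
Since $0\le\phi_z\le1$, we have $\|g\|\le\|g\|_B$. We shall also use the bound
$$|\{x\in\Omega:|b\cdot x+c|\le\epsilon\}|\le 8d\,\epsilon/\|z\|_1,\qquad z=(b,c)\ne0. \tag{2}$$
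To see it, normalize $\|z\|_1=1$. Then either some $|b_i|\ge1/(4d)$, or $|b\cdot x+c|\ge\frac12$ on $\Omega$.

**Definition 1** (Noise of order $s$) Let $s>0$. A Gaussian noise of order $s$ is a series
$$\xi=\sum_{j\ge1}h_j^s\gamma_je_j .$$
Here the $\gamma_j$ are independent standard normal variables, $(e_j)$ is an orthonormal basis of $L^2(\Omega)$, and the positive numbers $h_j\downarrow0$ are such that $(h_j^se_j)$ is an orthonormal basis of $H^s(\Omega)$ for an equivalent norm.

This covers every centred Gaussian field with Cameron–Martin space $H^s(\Omega)$, for instance the restriction of a Matérn field with spectral density $(1+|\theta|^2)^{-s}$. The noise belongs to $L^2(\Omega)$, as assumed in [10], exactly when $s>d/2$. Interpolation of Sobolev spaces on Lipschitz domains [3] gives
$$\|g\|_{H^r(\Omega)}^2\asymp\sum_jh_j^{-2r}\langle g,e_j\rangle^2,\qquad 0\le r\le s. \tag{3}$$
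For $\psi\in L^2(\Omega)$ we write $\xi(\psi)=\sum_jh_j^s\gamma_j\langle\psi,e_j\rangle$.

**Lemma 1**

(a) *For $0\le r<k+\frac12$, the map $z\mapsto\phi_z$ is Hölder continuous from $\mathbb S^d$ to $H^r(\Omega)$.*

(b) *Let $z\mapsto\psi_z$ be Hölder continuous from $\mathbb S^d$ to a Hilbert space $H$, and let $T:H\to\ell^2$ be bounded and linear. Then $\sum_j\gamma_j(T\psi_z)_j$ almost surely converges uniformly in $z$, and*
$$\mathbb E\sup_z\Big|\sum_j\gamma_j(T\psi_z)_j\Big|^2\le C\|T\|^2,$$
*with $C$ independent of $T$.*

*Proof* The derivatives of $\phi_z$ of order $k$ are bounded multiples of a half-space indicator. A shift by $v$ changes this indicator on a subset of $\Omega$ of measure at most $C|v|$. Hence the $\phi_z$ are uniformly bounded in $H^{r'}(\Omega)$ for every $r'<k+\frac12$. Interpolation with $\|\phi_z-\phi_{z'}\|\le k\|z-z'\|_1$ proves (a).

In (b) we may assume $\|T\|=1$. The covering numbers of $\{T\psi_z\}$ then have a polynomial bound independent of $T$. Dudley's entropy bound and the equivalence of Gaussian moments [9] give a continuous version which obeys the estimate. The partial sums are conditional expectations of this version, so they converge in $C(\mathbb S^d)$ by martingale convergence. □

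### 2.2 Optimal measures

Let $f\in L^2(\Omega)$ and $\delta,\lambda>0$. By Lemma 1, the function
$$Y(z)=\langle f,\phi_z\rangle+\delta\xi(\phi_z)$$
is almost surely a uniform limit of functions $\langle y,\phi_z\rangle$ with $y\in L^2(\Omega)$. For any such limit $Y$, the integral $\int Y\,d\mu$ depends only on $\Phi\mu$. We define
$$\mathcal J(\mu)=\|\Phi\mu\|^2-2\int Y\,d\mu+\lambda\|\mu\|_{\mathcal M}^2 .$$
If $f^\delta\in L^2(\Omega)$, minimizing (1) is the same as minimizing $\mathcal J$ over measures with at most $n$ atoms. For rougher data we take this as the definition of $f^\delta_{n,\lambda}$. Unrestricted minimizers of $\mathcal J$ are called *optimal measures*.

**Lemma 2** *Optimal measures exist. For a measure $\mu$ put $g=\Phi\mu$, $\tau=\lambda\|\mu\|_{\mathcal M}$ and $\eta(z)=Y(z)-\langle g,\phi_z\rangle$. Then $\mu$ is optimal if and only if*
$$|\eta|\le\tau\ \text{ on }\mathbb S^d,\qquad \eta\,d\mu=\tau\,d|\mu| . \tag{4}$$
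*In that case $\tau=\lambda\|g\|_B\le\|Y\|_\infty$, and*
$$\mathcal J(\nu)\ge\mathcal J(\mu)+\|\Phi\nu-g\|^2\quad\text{for all }\nu. \tag{5}$$
*In particular, $g$, $\tau$ and $\eta$ do not depend on the optimal measure.*

*Proof* The functional is coercive and weak$^*$ lower semicontinuous, so it has a minimizer. Expanding the squares gives
$$\mathcal J(\nu)-\mathcal J(\mu)=\|\Phi\nu-g\|^2+\lambda\Delta^2+2\tau\Delta-2\int\eta\,d(\nu-\mu),$$
where $\Delta=\|\nu\|_{\mathcal M}-\|\mu\|_{\mathcal M}$. Thus (4) implies (5). Conversely, let $\mu$ be optimal. Adding small point masses gives $|\eta|\le\tau$, and rescaling $\mu$ gives $\int\eta\,d\mu=\tau\|\mu\|_{\mathcal M}$. These two facts yield (4). An optimal measure has least total variation among the representations of $g$. Finally, $\tau\|\mu\|_{\mathcal M}=\int Y\,d\mu-\|g\|^2\le\|Y\|_\infty\|\mu\|_{\mathcal M}$. □

We call $f_\lambda^\delta:=g$ the *reconstruction*. Discretizing an optimal measure on fine partitions of $\mathbb S^d$ shows that the minima over $n$ atoms decrease to $\min\mathcal J$. By (5), $f^\delta_{n,\lambda}\to f^\delta_\lambda$ in $L^2(\Omega)$.

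**Definition 2** The scheme *terminates* if some optimal measure has finite support. The *active set* of $\mu$ is $\mathcal A(\mu)=\operatorname{supp}\mu\cap\mathbb S_\Omega$, where $\mathbb S_\Omega$ consists of those $z\in\mathbb S^d$ for which $\{b\cdot x+c=0\}$ meets $\Omega$.

Termination means that the minimum is eventually constant in $n$. In that case $f^\delta_{n,\lambda}=f^\delta_\lambda$ for all large $n$.

## 3 Upper bounds for the active set

### 3.1 Sensitivity and termination

Let $V(\mu)$ be the closed span in $L^2(\Omega)$ of $\{\phi_z:z\in\operatorname{supp}\mu\}$. We first show that a large space $V(\mu)$ forces the reconstruction to react strongly to the data.

**Lemma 3** *Fix $Y$ and a finite-dimensional space $X\subset L^2(\Omega)$. For $v\in X$ let $g(v)$ be the reconstruction from $Y(z)+\langle v,\phi_z\rangle$, and put $F(v)=P_Xg(v)$. Then $F$ is $1$-Lipschitz. If $F$ is differentiable at $v$, then $\operatorname{div}F(v)\ge0$, and every optimal measure $\mu$ for these data satisfies*
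$$\operatorname{tr}(P_XP_{V(\mu)})\le1+\operatorname{div}F(v).$$

*Proof* Adding the inequalities (5) for $v$ and $v'$ gives $\|g(v)-g(v')\|^2\le\langle v-v',g(v)-g(v')\rangle$, so $F$ is $1$-Lipschitz. Let $-M(v)$ be the minimal value of the functional. Then $M$ is convex with the continuous subgradient $2F$, and hence $\nabla M=2F$.

We may assume that the point of differentiability is $0$. Write $g=g(0)$, and consider the linear space
$$V_0=\Big\{\Phi(\psi\mu):\psi\text{ bounded and Borel},\ \int\psi\,d|\mu|=0\Big\}.$$
For $w=\Phi(\psi\mu)\in V_0$ and small $t$, the measure $(1+t\psi)\mu$ has the same total variation as $\mu$. Also $\int\eta\psi\,d\mu=0$ by (4). Using this measure as a competitor, we find
$$M(tv)\ge M(0)+2t\langle v,g\rangle+t^2\big(2\langle v,w\rangle-\|w\|^2\big).$$
Comparing second order terms and maximizing over $w$ gives
$$\langle DF(0)v,v\rangle\ge\|P_{\overline{V_0}}\,v\|^2 .$$
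The closed space $\overline{V_0}+\mathbb Rg$ contains $\Phi(\psi\mu)$ for every bounded Borel $\psi$. Averaging over small neighbourhoods of points of $\operatorname{supp}\mu$ shows that it contains $V(\mu)$. Summation over an orthonormal basis of $X$ completes the proof. □

Let $P_h$ be the projection onto $X_h=\operatorname{span}\{e_j:h_j\ge h\}$.

**Proposition 4** *Let $0\le r\le s$ and $r<k+\frac12$. For each $h>0$ there is a random variable $D_h\ge0$ such that, almost surely, all optimal measures satisfy*
$$\operatorname{tr}(P_hP_{V(\mu)})\le1+D_h,\qquad\text{and}\qquad \mathbb ED_h\le C\,\frac{\|f\|+\delta}{\lambda\delta}\,h^{r-s}.$$
*The constant $C$ does not depend on $f,\delta,\lambda,h$.*

*Proof* Condition on the $\gamma_j$ with $h_j<h$. Apply Lemma 3 with $X=X_h$ at the point $v=\delta\sum_{h_j\ge h}h_j^s\gamma_je_j$. By Rademacher's theorem, $D_h:=\operatorname{div}F(v)$ exists almost surely. Gaussian integration by parts yields
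$$\delta\,\mathbb ED_h=\mathbb E\sum_{h_j\ge h}h_j^{-s}\gamma_j\langle f^\delta_\lambda,e_j\rangle\le\mathbb E\Big[\|f^\delta_\lambda\|_B\,\sup_z\Big|\sum_{h_j\ge h}h_j^{-s}\gamma_j\langle\phi_z,e_j\rangle\Big|\Big].$$
By Lemmas 1 and 2, the first factor has root mean square at most $C(\|f\|+\delta)/\lambda$. By (3), the map $\phi\mapsto(h_j^{-s}\langle\phi,e_j\rangle)_{h_j\ge h}$ has norm at most $Ch^{r-s}$ from $H^r(\Omega)$ to $\ell^2$. Lemma 1 and the Cauchy–Schwarz inequality give the claim. □

**Theorem 5** *Let $s<k+\frac12$, $f\in L^2(\Omega)$ and $\delta,\lambda>0$. Almost surely the scheme terminates, and every optimal measure has a finite active set.*

*Proof* Take $r=s$ in Proposition 4. All optimal measures satisfy
$$\dim V(\mu)=\lim_{j\to\infty}\operatorname{tr}(P_{1/j}P_{V(\mu)})\le1+\liminf_{j\to\infty}D_{1/j}.$$
The right-hand side has finite expectation by Fatou's lemma. Carathéodory's theorem in $V(\mu)$ gives a finitely supported $\nu$ with $\Phi\nu=\Phi\mu$ and $\|\nu\|_{\mathcal M}\le\|\mu\|_{\mathcal M}$. This measure is optimal.

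Neurons with distinct hyperplanes meeting $\Omega$ are linearly independent, because each is non-smooth along its own hyperplane. Hence $\mathcal A(\mu)$ has at most $2\dim V(\mu)$ points. □

A Borel subset of $L^2(\Omega)$ is *prevalent* if some Borel probability measure gives full mass to all its translates [7].

**Corollary 6** *If $d\le2k$, then for each $\lambda>0$ the scheme (1) terminates for a prevalent set of data $f^\delta\in L^2(\Omega)$.*

*Proof* The minimal values depend continuously on the data, so the set in question is a countable union of closed sets. Apply Theorem 5 with $d/2<s<k+\frac12$. □

### 3.2 The dimension bound

For smoother noise the space $V(\mu)$ may have infinite dimension. We then need a quantitative form of linear independence.

We use the Ingham–Kahane inequality [8, Ch. 8]. It states that there are $c_d,C_d>0$ such that, for $\epsilon$-separated points $p_j\in\mathbb R^d$ and any ball $Q$ of radius at least $C_d/\epsilon$,
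$$\int_Q\Big|\sum_ja_je^{-\mathrm ip_j\cdot\theta}\Big|^2d\theta\ge c_d|Q|\sum_j|a_j|^2. \tag{6}$$

**Lemma 7** *Every $z_0\in\mathbb S_\Omega$ has a neighbourhood $U$ and a constant $c>0$ such that, for $0<\epsilon\le1$ and all $\epsilon$-separated $z_1,\dots,z_N\in U$,*
$$\Big\|\sum_ja_j\phi_{z_j}\Big\|^2\ge c\,\epsilon^{2k+1}\sum_ja_j^2 .$$

*Proof* Choose Euclidean coordinates $(y,t)\in\mathbb R^{d-1}\times\mathbb R$ in which $\phi_{z_0}$ is a multiple of $t_+^k$ and $\Omega$ contains a cylinder $\{|y|<R,\ |t|<3R\}$. For $z$ in a small neighbourhood $U$ we can write
$$\phi_z=\kappa(z)\big(t-p(z)\cdot(1,y)\big)_+^k .$$
Here $\kappa\asymp1$, the map $p:U\to\mathbb R^d$ is bi-Lipschitz onto its image, and $|p(z)\cdot(1,y)|<R$ for $|y|<R$.

Fix $\psi\in C_c^\infty(-1,1)$ with $|\hat\psi|\ge1$ on $[0,1]$, and put $\psi_\ell=\ell^{-1}\psi(\cdot/\ell)$ for $\ell\le R$. Convolving $g=\sum_ja_j\phi_{z_j}$ in $t$ with $\psi_\ell^{(k+1)}$ gives
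$$S(y,t)=k!\sum_ja_j\kappa(z_j)\,\psi_\ell\big(t-p(z_j)\cdot(1,y)\big),\qquad |y|<R.$$
This function vanishes for $|t|\ge2R$. For $|t|<2R$ it involves only values of $g$ in the cylinder. Young's inequality and Plancherel's theorem therefore give
$$\ell^{-2k-2}\|g\|^2\ge c\int_{|y|<R}\int_0^{1/\ell}\Big|\sum_ja_j\kappa(z_j)e^{-\mathrm i\sigma p(z_j)\cdot(1,y)}\Big|^2d\sigma\,dy .$$
The substitution $\theta=\sigma(1,y)$ has Jacobian $\sigma^{d-1}\le\ell^{1-d}$, and its image contains a ball of radius $c/\ell$. Let $\ell$ be a sufficiently small fixed multiple of $\epsilon$. By (6), the right-hand side is at least $c\,\ell^{d-1}\ell^{-d}\sum_ja_j^2$. □

**Theorem 8** *Let $s\ge k+\frac12$, $f\in L^2(\Omega)$ and $\delta,\lambda>0$. Almost surely every optimal measure satisfies*
$$\dim_H\mathcal A(\mu)\le s-k-\tfrac12 .$$

*Proof* Fix $U$ as in Lemma 7 and $0<r<k+\frac12$. Let $z_1,\dots,z_N\in U\cap\operatorname{supp}\mu$ be $\epsilon$-separated, and let $W$ be the span of their neurons. By Lemma 7, the inverse of the map $a\mapsto\sum_ja_j\phi_{z_j}\in W$ has squared norm at most $C\epsilon^{-2k-1}$. Together with (3) and Lemma 1(a), this gives
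$$\operatorname{tr}\big((I-P_h)P_W\big)\le C\epsilon^{-2k-1}\sum_j\|(I-P_h)\phi_{z_j}\|^2\le C_0N\epsilon^{-2k-1}h^{2r}.$$
Choose $h$ by $2C_0h^{2r}=\epsilon^{2k+1}$. Since $W\subset V(\mu)$, Proposition 4 yields
$$N/2\le\operatorname{tr}(P_hP_W)\le1+D_h,\qquad \mathbb ED_h\le C\epsilon^{-\beta},\qquad\beta=\frac{(s-r)(2k+1)}{2r},$$
where $C$ is independent of $\epsilon$.

Take $\epsilon=2^{-j}$. By Markov's inequality and the Borel–Cantelli lemma, almost surely $N\le j^22^{j\beta}$ for all large $j$, simultaneously for all optimal measures. Hence $U\cap\operatorname{supp}\mu$ has upper box dimension at most $\beta$. Now let $r\uparrow k+\frac12$ along a sequence, so that $\beta\to\alpha$, and cover $\mathbb S_\Omega$ by countably many sets $U$. □

## 4 Sharpness of the bounds

Throughout this section and the next, $m:=k+1$. We first show in one dimension that a point where $f^{(m)}$ is large enough is active in the reconstruction. The $\ell_1$ normalization in (1) then transfers this to every dimension.

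### 4.1 Persistence of active points

Let $d=1$, and let $g$ be the reconstruction from data $y\in L^2(0,1)$. The set $\mathbb S_\Omega$ consists of the points $\pm z_t$, where $z_t=(1,-t)/(1+t)$ and $0<t<1$. We have
$$(1+t)^k\phi_{z_t}=(x-t)_+^k,\qquad(-1)^m(1+t)^k\phi_{-z_t}=(x-t)_+^k-(x-t)^k. \tag{7}$$
All other neurons are polynomials of degree at most $k$ on $(0,1)$. Define
$$p(t)=\int_0^1(y-g)(x)(x-t)_+^k\,dx,\qquad q(t)=\int_0^1(y-g)(x)(x-t)^k\,dx,$$
and
$$u(t)=\frac1{k!}\Big(\tau(1+t)^k-\max\{p(t),\,p(t)-q(t)\}\Big).$$

By (4), both $|p|$ and $|p-q|$ are at most $\tau(1+t)^k$. By (7), $g^{(m)}$ is a sum of two measures $\nu_1+\nu_2$, one for each family of neurons. The second condition in (4) gives $p=\tau(1+t)^k$ almost everywhere for $\nu_1^+$, and $p-q=\tau(1+t)^k$ almost everywhere for $\nu_2^+$. Thus $u$ vanishes almost everywhere for both positive parts, and
$$0\le u\le4\tau,\qquad u\,g^{(m)}\le0\ \text{ as a measure on }(0,1). \tag{8}$$
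The polynomial $q$ has at most $k$ sign changes. On an interval where it does not change sign, $u+p/k!$ is a polynomial of degree at most $k$. There $u\in H^m$ and
$$u^{(m)}=(-1)^m(g-y). \tag{9}$$

We call $\omega:(0,1]\to(0,\infty)$ a *modulus* if $\omega(h)$ is non-decreasing and $\omega(h)/h$ is non-increasing. The next proof uses a weighted energy estimate, in the spirit of Bernis' work on compactly supported solutions of higher order equations [1].

**Proposition 9** *There is $\varepsilon=\varepsilon(k)>0$ with the following property. Let $y=f+\zeta$ with $f\in W^{m,1}(0,1)$ and $\zeta\in C^k[0,1]$, and let $\omega$ be a modulus. Suppose that $q$ does not change sign on $[t_0-h_0,t_0+h_0]\subset(0,1)$, that*
$$8\tau\le\varepsilon\,\omega(h_0)h_0^{2k+1}, \tag{10}$$
*and that for all $0<h\le h_0$ and almost all $t$ with $|t-t_0|\le h$,*
$$f^{(m)}(t)\ge\frac{\omega(h)}h,\qquad|\zeta^{(k)}(t)-\zeta^{(k)}(t_0)|\le\varepsilon\,\omega(h). \tag{11}$$
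*Then $u(t_0)=0$ and $t_0\in\operatorname{supp}g^{(m)}$.*

*Proof* For $h\le h_0$ and $|x|<1$ put
$$u_h(x)=\frac{u(t_0+hx)}{\omega(h)h^{2k+1}},\qquad a(h)=\int_{-1}^1u_h .$$
By (9), $g=(-1)^mu^{(m)}+f+\zeta$. Integration by parts and (11) show that every non-negative $\psi\in H_0^m(-1,1)$ satisfies
$$\frac1{\omega(h)}\int\psi\Big(\frac{t-t_0}h\Big)\,dg^{(m)}(t)\ge\int\psi^{(m)}u_h^{(m)}+\int\psi-\varepsilon\int|\psi'| . \tag{12}$$

Let $w(x)=1-x^2$. For $v\in H^m(-1,1)$, $0\le j<m$ and $\kappa>0$, we claim that
$$\|w^{j+1}v^{(j)}\|_{L^2}\le\kappa\|w^{m+1}v^{(m)}\|_{L^2}+C_\kappa\|v\|_{L^1}. \tag{13}$$
Partition $(-1,1)$ into intervals $I$ on which $w\asymp|I|$. Ehrling's inequality, rescaled to $I$, reads
$$|I|^{j+1}\|v^{(j)}\|_{L^2(I)}\le\kappa|I|^{m+1}\|v^{(m)}\|_{L^2(I)}+C_\kappa|I|^{1/2}\|v\|_{L^1(I)} .$$
Squaring, summing and adjusting $\kappa$ proves (13).

Now take $\psi=w^{2m+2}u_h$, and write $E=\|w^{m+1}u_h^{(m)}\|_{L^2}$. By the Leibniz rule,
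$$|\psi^{(m)}-w^{2m+2}u_h^{(m)}|\le Cw^{m+1}\sum_{j<m}w^{j+1}|u_h^{(j)}| .$$
Hence (13), with $\kappa$ small, gives
$$\int\psi^{(m)}u_h^{(m)}\ge\tfrac12E^2-Ca(h)^2,\qquad\int|\psi'|\le C\big(E+a(h)\big).$$
For this $\psi$, the left-hand side of (12) is non-positive by (8). After absorbing the term $C\varepsilon E$ we obtain
$$\int_{-1/2}^{1/2}\big(|u_h^{(m)}|^2+u_h\big)\le C\big(a(h)^2+\varepsilon^2\big). \tag{14}$$
Since $\omega(h)\le2\omega(h/2)$, it follows that
$$a(h/2)\le2^{2k+3}\int_{-1/2}^{1/2}u_h\le C_1\big(a(h)^2+\varepsilon^2\big),$$
where $C_1$ depends only on $k$.

Choose $\varepsilon\le1/(2C_1)$. By (8) and (10) we have $a(h_0)\le\varepsilon$, and induction gives $a(h)\le\varepsilon$ for all $h=2^{-j}h_0$. As $u$ is continuous, this implies $u(t_0)=0$.

Finally, fix a non-negative $\psi\in C_c^\infty(-\frac12,\frac12)$ with integral one. By (14), the right-hand side of (12) is at least $1-C_2\varepsilon$ for all $h=2^{-j}h_0$, with $C_2$ depending only on $k$. If also $\varepsilon<1/C_2$, then $g^{(m)}$ cannot vanish on a neighbourhood of $t_0$. □

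### 4.2 Reduction to one variable

Let $A$ be the orthogonal projection in $L^2(\Omega)$ which averages over $x'=(x_2,\dots,x_d)$, and write $b=(b_1,b')$. We use the moduli
$$\omega_\alpha(h)=h^\alpha\big(1+\alpha\log(1/h)\big)\quad(0<\alpha\le1),\qquad\omega_\alpha(h)=h\quad(\alpha>1).$$

**Lemma 10** *Let $\alpha>0$. Almost surely the series $\bar\xi=\sum_jh_j^s\gamma_jAe_j$ defines an element of $C^k[0,1]$, and there is $\Lambda<\infty$ such that*
$$|\bar\xi^{(k)}(t)-\bar\xi^{(k)}(t')|\le\Lambda\,\omega_\alpha(|t-t'|),\qquad t\ne t', \tag{15}$$
$$|\xi(\phi_z)-\langle\bar\xi,\phi_z\rangle|\le\Lambda\|b'\|_1,\qquad z\in\mathbb S^d. \tag{16}$$

*Proof* The map $A:H^s(\Omega)\to H^s(0,1)$ is bounded, and the embedding $H^s(0,1)\subset H^k(0,1)$ is Hilbert–Schmidt. So the series converges almost surely in $H^k(0,1)$.

Let $\alpha\le1$ and $h=|t-t'|$. The variance of the increment in (15) is bounded by a multiple of the squared norm of the corresponding functional on $H^s(\mathbb R)$, hence by
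$$C\int_{\mathbb R}\min\{1,h^2\sigma^2\}(1+\sigma^2)^{-\alpha-1/2}\,d\sigma\le Ch^{2\alpha}\log(e/h).$$
By the Gaussian tail bound and the Borel–Cantelli lemma, the largest increment between neighbouring points of the grid of width $2^{-j}$ is almost surely $O(j2^{-j\alpha})$. Dyadic chaining gives (15). If $\alpha>1$, the same argument shows that $\bar\xi^{(k+1)}$ is continuous, which again gives (15).

For (16), observe that $(I-A)\phi_z=\sum_{i\ge2}b_i\psi_{i,z}$, where
$$\psi_{i,z}=(I-A)\int_0^1kx_i\,(b_1x_1+\theta\,b'\cdot x'+c)_+^{k-1}\,d\theta$$
and $(\cdot)_+^0$ is the indicator of $(0,\infty)$. For $k\ge2$, the map $z\mapsto\psi_{i,z}\in L^2(\Omega)$ is Lipschitz. For $k=1$, use (2) and $\|(b_1,\theta b',c)\|_1\ge\theta$. They show that the integrands for $z$ and $\tilde z$ differ in $L^2$ by at most $C(\|z-\tilde z\|_1/\theta)^{1/2}$, so the map is Hölder continuous.

By Lemma 1(b), the series $\xi(\psi_{i,z})$ converge uniformly to bounded functions. Passing to the limit in the partial sums gives $\xi(\phi_z)-\langle\bar\xi,\phi_z\rangle=\sum_{i\ge2}b_i\xi(\psi_{i,z})$, and (16) follows. □

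**Lemma 11** *Let $\alpha>0$, and let $f$ depend only on $x_1$. Let $g$ and $\tau$ belong to the univariate problem with data $y=f+\delta\bar\xi$. If $2\delta\Lambda<\tau$, then $f^\delta_\lambda(x)=g(x_1)$, and all optimal measures are supported in $\{b'=0\}$.*

*Proof* Regard a univariate optimal measure as a measure on $\{b'=0\}\subset\mathbb S^d$. For fixed $x'$, the function $\phi_z$ is a univariate neuron with bias $c+b'\cdot x'$. By homogeneity and the univariate condition (4),
$$|\langle y-g,\phi_z\rangle|\le\tau\int\Big(1-\sum_{i\ge2}|b_i|(1-x_i)\Big)^kdx'\le\tau\big(1-\tfrac12\|b'\|_1\big).$$
The last step uses that the bracket lies in $[0,1]$. With (16) we obtain
$$|\eta(z)|\le\tau-(\tau/2-\delta\Lambda)\|b'\|_1 .$$
On $\{b'=0\}$, the function $\eta$ agrees with its univariate counterpart. Hence (4) holds in dimension $d$, and $|\eta|<\tau$ wherever $b'\ne0$. □

We call a deterministic sequence of positive pairs $(\delta,\lambda)$ *admissible* if $\delta\to0$ and $\lambda\to0$, and, in the case $d\ge2$, also $\delta/\lambda\to0$.

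Let $\alpha>0$, and let $f\neq0$ be a univariate Barron function. Comparison with $f$ in the univariate problem gives
$$\|g-y\|^2+\lambda\|g\|_B^2\le\delta^2\|\bar\xi\|^2+\lambda\|f\|_B^2 .$$
Along an admissible sequence, therefore, almost surely
$$\|g-f\|\to0,\qquad\tau\to0,\qquad\tau\ge\lambda\|g\|\ge\tfrac12\lambda\|f\|\ \text{ eventually}. \tag{17}$$
In particular, for $d\ge2$ Lemma 11 applies from some index on.

### 4.3 Active sets of prescribed dimension

Our targets have the form
$$f(x)=\frac1{k!}\int_0^1(x_1-t)_+^k\,\rho(t)\,dt,\qquad\rho\in L^1(0,1). \tag{18}$$
They belong to $B\cap W^{m,1}(\Omega)$, and $\partial_1^mf=\rho(x_1)$.

**Theorem 12** *Let $d,k\ge1$ and $\alpha=s-k-\frac12>0$. There is a target of the form (18) with the following property. Along any admissible sequence, almost surely from some index on, every optimal measure satisfies*
$$\min\{\alpha,1\}\le\dim_H\mathcal A(\mu)\le\min\{\alpha,d\}.$$
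*In particular, the scheme does not terminate, and for $k+\frac12<s\le k+\frac32$,*
$$\dim_H\mathcal A(\mu)=s-k-\tfrac12 .$$

*Proof* The upper bound follows from Theorem 8. For the lower bound, first let $\alpha\le1$. Choose $\Gamma\subset\mathbb N$ with
$$\#(\Gamma\cap[1,j])=\alpha j-3\log_2j+O(1).$$
This is possible because the increments of $\alpha j-3\log_2j$ eventually lie in $[0,1]$. The compact set
$$K=\Big\{\sum_{j\in\Gamma}\epsilon_j2^{-j}:\epsilon_j\in\{0,1\}\Big\}$$
is covered by $C2^{\alpha j}j^{-3}$ intervals of length $2^{-j}$, and so has Lebesgue measure zero. The measure given by independent fair digits assigns mass at most $C2^{-\alpha j}j^3$ to any interval of that length. Hence $\dim_HK=\alpha$, by the mass distribution principle.

Take $k+1$ disjoint open intervals in $(0,1)$, and place a similar copy $K_i$ of $K$ in each. Fix $h_0>0$ such that each interval contains the closed $h_0$-neighbourhood of its copy. Put
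$$\Delta(t)=\operatorname{dist}\Big(t,\bigcup_iK_i\Big),\qquad\rho(t)=\frac{\omega_\alpha(\Delta(t))}{\Delta(t)} .$$
The set where $2^{-j}<\Delta\le2^{1-j}$ has measure at most $C2^{(\alpha-1)j}j^{-3}$, and on it $\rho\le Cj2^{(1-\alpha)j}$. Thus $\int\rho\le C\sum_jj^{-2}<\infty$. If $\alpha>1$, we take $K=[0,1]$ and $\rho=1$ instead.

In both cases the first condition in (11) holds with $\omega=\omega_\alpha$ at every $t_0\in\bigcup_iK_i$. By (15) and (17), the second condition, with $\zeta=\delta\bar\xi$, and condition (10) hold from some index on, uniformly in $t_0$. On at least one of the $k+1$ intervals the polynomial $q$ does not change sign. Proposition 9 shows that $\operatorname{supp}g^{(m)}$ contains the corresponding copy $K_i$.

By Lemma 11, every optimal measure $\mu$ is eventually a univariate representation of $g$. By (7), its support contains $z_t$ or $-z_t$ for every $t\in K_i$. The map $\pm z_t\mapsto t$ is Lipschitz, so $\dim_H\mathcal A(\mu)\ge\dim_HK$. □

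**Remark 1** For $d=1$, admissible sequences include the choice $\lambda\asymp\delta^2$, which the rule of [10] gives at unrestricted width. For $d\ge2$ our lower bound needs the stronger regularization $\lambda\gg\delta$. The upper bounds hold for all $\delta$ and $\lambda$.

## 5 Convergence in the Barron norm

The extended Barron norms of [10] are all equivalent to $\|\cdot\|_B$, by Corollaries 3–5 there. It therefore suffices to consider this norm. The dimension bound gives an obstruction to convergence.

**Corollary 13** *Let $s<k+\frac32$, $f\in B\cap W^{m,1}(\Omega)$ and $\delta,\lambda>0$. Almost surely $f^\delta_\lambda$ is locally a polynomial of degree at most $k$ on an open subset of $\Omega$ of full measure, and*
$$\|f-f_\lambda^\delta\|_B\ge\frac1{k!}\max_{|\beta|=k+1}\|\partial^\beta f\|_{L^1(\Omega)}. \tag{19}$$

*Proof* Let $\mu$ be optimal, and let $Z$ be the part of $\Omega$ covered by the hyperplanes of $\mathcal A(\mu)$. Since $\operatorname{supp}\mu$ is compact, $Z$ is relatively closed, and $f^\delta_\lambda$ is locally a polynomial of degree at most $k$ outside $Z$.

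By Theorems 5 and 8, $\dim_H\mathcal A(\mu)<1$. So $\mathcal A(\mu)$ can be covered by sets whose diameters have an arbitrarily small sum, and (2) gives $|Z|=0$.

For $|\beta|=k+1$, the derivative $\partial^\beta\phi_z$ is a measure on $\Omega$ of total variation at most $k!$. Hence $\partial^\beta(f-f^\delta_\lambda)$ has total variation at most $k!\|f-f^\delta_\lambda\|_B$. Its absolutely continuous part is $\partial^\beta f$, because $\partial^\beta f^\delta_\lambda$ is carried by $Z$. □

For smoother noise, Proposition 9 produces whole intervals on which the univariate reconstruction equals its data. Such intervals are familiar from higher order total variation denoising, see e.g. [13]. They lead to the exact threshold.

**Theorem 14** *Let $f$ be given by (18) with $\rho\in C[0,1]$, $\rho\not\equiv0$, and fix an admissible sequence. If $s>k+\frac32$, then almost surely*
$$\|f-f^\delta_\lambda\|_B\to0 .$$
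*If $s\le k+\frac32$, then almost surely $\liminf\|f-f^\delta_\lambda\|_B\ge\|\rho\|_{L^1}/k!$.*

*Proof* The case $s<k+\frac32$ is Corollary 13. In the other cases, (17) and Lemma 11 allow us to work with the univariate reconstruction $g$ from $y=f+\delta\bar\xi$.

*The case $s>k+\frac32$.* Extending a function of $x_1$ to $\Omega$ does not increase its Barron norm, so we may use univariate norms. Put
$$N(v;T)=\frac1{k!}\int_T(1+t)^k\,d|v^{(m)}|(t),\qquad N(v)=N(v;(0,1)).$$
We have
$$N(v)\le\|v\|_B\le C\big(N(v)+\|v\|\big). \tag{20}$$
The first inequality follows from (7). For the second, write $v$ as $\frac1{k!}\int(x-t)_+^k\,dv^{(m)}(t)$ plus a polynomial of degree at most $k$. These polynomials form a finite-dimensional subspace of $B$, spanned by the neurons $(x+c)^k$ with $c>0$.

By (18) and (20), $\|f\|_B=N(f)$. By (15) and (20), $\|y-f\|_B\to0$. Comparison of $g$ with $y$ in the Tikhonov functional then gives
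$$N(g)\le\|g\|_B\le\|y\|_B=N(f)+o(1). \tag{21}$$

Fix $\theta>0$, and choose $h_0<\theta$ such that $\rho$ varies by at most $\theta$ over distances at most $h_0$. Let $T$ be the open set of points where $|\rho|>2\theta$ and whose distance from $0$, from $1$ and from the sign changes of $q$ exceeds $h_0$. The set $T$ depends on $(\delta,\lambda)$, but $N(f;T^c)\le C\theta$ with $C$ depending only on $k$ and $\|\rho\|_\infty$.

Apply Proposition 9 with $\omega(h)=\theta h$, to $y$ where $\rho>0$ and to $-y$ where $\rho<0$. From some index on, the corresponding function $u$ vanishes on each component of $T$. By (9), $g=y$ on $T$. Hence $N(g-f;T)=o(1)$, and (21) gives $N(g;T^c)\le N(f;T^c)+o(1)$. It follows that
$$N(g-f)\le2C\theta+o(1).$$
Since $\theta$ is arbitrary, (17) and (20) prove convergence.

*The case $s=k+\frac32$.* By the last step in the proof of Corollary 13, it suffices to show that $S=\operatorname{supp}g^{(m)}$ has measure zero.

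At each point of $S$, one of $p$ and $p-q$ equals $\pm\tau(1+t)^k$. The weak derivative of a Sobolev function vanishes almost everywhere on its zero set. Repeated use of this fact gives first $g=y$ and then $g^{(k)}=y^{(k)}$ almost everywhere on $S$. Thus $\delta\bar\xi^{(k)}$ agrees almost everywhere on $S$ with $(g-f)^{(k)}$, which has bounded variation. So $\bar\xi^{(k)}$ has a finite approximate derivative at almost every point of $S$.

Now fix $t\in(0,1)$. There is $v\in H^{k+3/2}(0,1)$ with
$$v^{(k)}(x)=(x-t)\log\log(1/|x-t|)\quad\text{near }t,$$
and this function has no finite approximate derivative at $t$. As $v$ lies in the Cameron–Martin space, we can write $\bar\xi=\gamma v+\xi'$ with a non-degenerate normal variable $\gamma$ independent of $\xi'$. Given $\xi'$, at most one value of $\gamma$ makes $\bar\xi^{(k)}$ approximately differentiable at $t$. This event therefore has probability zero. By Fubini's theorem, almost surely $\bar\xi^{(k)}$ is approximately differentiable only on a null set. Hence $|S|=0$. □

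## 6 Concluding remarks

The two thresholds $k+\frac12$ and $k+\frac32$ do not depend on the spatial dimension. As an illustration, take $d=k=1$ and noise with independent Gaussian initial values. Brownian noise has order $1$ and almost surely gives a finite network. Integrated Brownian noise has order $2$ and can give an active set of dimension $\frac12$, but not more. Twice integrated Brownian noise has order $3$, and then $f(x)=x^2$ is recovered in the Barron norm. Corollary 6 covers the values $k=3$ and $d\in\{1,5\}$ used in the experiments of [10].

Several cases are not settled here. At $s=k+\frac12$ the active set has dimension zero, but we do not know whether it is finite. For $d\ge2$ and $s>k+\frac32$, Theorem 12 leaves a gap between $1$ and $\min\{\alpha,d\}$. For $0<\alpha\le1$ the dimension $\alpha$ is the largest possible over all targets, and a smooth target may produce a smaller one. Finally, we do not know whether termination is prevalent in $L^2(\Omega)$ when $d>2k$.
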